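\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}

\title{Served Neat: A One-Lemma Proof of the\\ Surrogate Reward Mixing Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models are often steered with a learned mixture of cheap rewards, because the reward of real interest is too costly to query. Sargood et al.\ (2026) justify this practice with two theorems, one for mixtures fitted to numerical values and one for mixtures fitted to rankings. They prove the first by cumulant expansions and the second by a curvature analysis of the Plackett--Luce loss. In this paper, we derive both theorems, with the same constants and no added hypotheses, from one comparison between KL divergence and variance. The comparison follows in a few lines from Taylor's formula for the scalar exponential. Applied to the data distribution, it controls steering. Applied to the candidates in a ranking query, it controls preference fitting. The proof expands no normalizing constant, computes no gradient or Hessian, and never differentiates under an expectation. It also gives explicit error terms at every tilt strength.
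\end{abstract}

\section{Introduction}

Inference-time steering adapts a pretrained generator to a task by tilting its output distribution toward high reward \citep{uehara2025}. The reward that defines the task may require a human judge or a laboratory measurement, so a proxy usually takes its place, and errors in the proxy carry over to the samples \citep{gao2023}. The \textsc{Martini} method of \citet{sargood2026} builds the proxy by fitting a function of several surrogate rewards to a small amount of oracle feedback. Its main guarantee is a pair of theorems that convert fitting error into bounds on the steered distribution.

The original proof treats the two kinds of feedback separately. For values, it expands two log-normalizers and a tilted mean, then cancels the first-order terms. For rankings, it computes the Hessian of the likelihood, bounds it below, differentiates the population loss twice along a segment, and integrates back. Yet each choice in a ranking is itself an exponential tilt, of the uniform law on the remaining candidates. This suggests a question: \emph{Can one elementary estimate for tilts replace both calculations?}

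\xhdr{Present work}
We show that it can. Variances and covariances ignore additive constants, so a log-normalizer can be absorbed into the score and need not be computed. What remains is a pointwise estimate for $e^x$, which we handle by adapting an argument of \citet{barron1991}. Our contributions are:
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Method.} We reduce the analysis of both regimes to one two-sided inequality (Lemma~\ref{lem:main}), which we prove from scratch.
\item \textbf{Theory.} We deduce every part of Theorems~1 and~2 of \citet{sargood2026}, including the constant $c_\Delta=(1-1/m)e^{-\Delta}$, without using any of their supporting results.
\item \textbf{Consequences.} The same proof gives bounds at every tilt strength. The lemma also yields their fourth-order optimality of regression, which originally needed a third argument.
\end{enumerate}

\section{Background and Preliminaries}

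\xhdr{Notation}
Let $p_1$ be a probability law on $\mathcal X$, let $R^*:\mathcal X\to\mathbb R$ be the oracle reward, and let $\bR:\mathcal X\to\mathbb R^k$ collect the surrogates. A composition is a map $g:\mathbb R^k\to\mathbb R$, and its score is $g\circ\bR$. All functions are measurable, and pointwise statements hold almost surely. Without a subscript, $\E$, $\Var$, $\Cov$ and the $L^2$ norm $\|\cdot\|$ refer to $p_1$. Put
\[
\mu:=\E[R^*\mid\bR],\qquad
\bar v:=\E[\Var(R^*\mid\bR)]=\|R^*-\mu\|^2,\qquad
\MSE(g):=\|g\circ\bR-R^*\|^2 .
\]
We write $\osc(a):=\operatorname{ess\,sup}a-\operatorname{ess\,inf}a$, taken under the law in question.

\subsection{Reward Tilting}

For a probability law $\nu$ and a bounded function $a$, let $\nu_a$ be the law with density $e^a/\E_\nu[e^a]$ relative to $\nu$. At strength $\beta>0$, a reward $R$ induces the tilt $q_R:=(p_1)_{\beta R}$, with density $\omega_R:=e^{\beta R}/\E[e^{\beta R}]$. We abbreviate $q^*:=q_{R^*}$ and $q_g:=q_{g\circ\bR}$, and set
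\[
\gain(R):=\E_{q_R}[R^*]-\E[R^*],\qquad
\gap(R):=\E_{q^*}[R^*]-\E_{q_R}[R^*]=\gain(R^*)-\gain(R).
\]

\subsection{Preference modelling}

Consider a query $S=(x_1,\dots,x_m)$ and a ranking $\pi$ of its positions, best first. Let $\nu^i$ be the uniform law on the positions $\{\pi(i),\dots,\pi(m)\}$ that remain at stage $i$. We read a score $f$ as the function $j\mapsto f(x_j)$ on positions. The Plackett--Luce (PL) likelihood \citep{luce1959,plackett1975} is then a product of tilts:
\begin{equation}\label{eq:pl}
p_{\PL}(\pi\mid f,S)
:=\prod_{i=1}^{m-1}\frac{e^{f(x_{\pi(i)})}}{\sum_{l=i}^m e^{f(x_{\pi(l)})}}
=\prod_{i=1}^{m-1}\nu^i_f\bigl(\pi(i)\bigr).
\end{equation}
The population loss is $\PL(g):=\E_{S,\pi}[-\log p_{\PL}(\pi\mid g\circ\bR,S)]$.

\section{Method}

\subsection{Problem Setup}

The aim is to control $\KL(q^*\|q_g)$, the gain and the gap through the loss used to fit $g$. That loss is $\MSE(g)$ for value feedback and $\PL(g)$ for preference feedback. We use the four hypotheses of \citet{sargood2026}.
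\begin{enumerate}[label=(A\arabic*),leftmargin=3em,itemsep=1pt]
\item\label{a:mom} \emph{Moments.} $R^*$ and the scores considered lie in $L^2(p_1)$.
\item\label{a:bdd} \emph{Boundedness.} $R^*$ and the scores considered lie in $L^\infty(p_1)$.
\item\label{a:mean} \emph{Mean alignment.} Each score considered has mean $\E[R^*]$.
\item\label{a:pref} \emph{Preferences.} Queries satisfy $S\sim p_1^{\otimes m}$ with $m\ge2$. The class $\gG$ of compositions is convex, $\osc(g\circ\bR)\le\Delta<\infty$ for all $g\in\gG$, and some $g_{\PL}\in\gG$ minimizes $\PL$ over $\gG$.
\end{enumerate}
The original form of \ref{a:pref} also requires $\pi\sim p_{\PL}(\cdot\mid R^*,S)$. Neither their proof nor ours uses this, so we allow any conditional law for $\pi$.

\subsection{Comparing KL with Variance}

\begin{lemma}[KL is comparable to variance]\label{lem:main}
Let $\nu$ be a probability law, and let $a,b$ satisfy $\osc(a),\osc(b)\le D<\infty$. Then
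\[
\tfrac12e^{-D}\,\Var_\nu(a-b)\;\le\;\KL(\nu_a\|\nu_b)\;\le\;\tfrac12e^{D}\,\Var_\nu(a-b).
\]
\end{lemma}

For steering, we take $\nu=p_1$. Then $D=O(\beta)$, and the two sides agree to leading order. For rankings, we take $\nu=\nu^i$. Along a segment leaving $g_{\PL}$, the excess loss is exactly a linear term plus a sum of KL divergences. The upper bound shows that the linear term is nonnegative, and the lower bound turns the divergences into a variance.

\subsection{Theoretical Results}

Both statements below are due to \citet{sargood2026}, and we keep their numbering.

\xhdr{Value feedback}
The first theorem passes from regression error to steering.

\begin{theorem}[Value Regime]\label{thm:value}
Assume \ref{a:mom} and write $f=g\circ\bR$. For the asymptotic statements, also assume \ref{a:bdd}, fix $g$, and let $\beta\downarrow0$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
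\item \emph{(Steering.)} $\KL(q^*\|q_g)=\frac{\beta^2}{2}\Var(R^*-f)+O(\beta^3)$. Under \ref{a:mean}, this variance equals $\MSE(g)$.
\item \emph{(Reward gain.)} $\gain(R)=\Cov(R^*,\omega_R)$ for all $R\in L^\infty(p_1)$ and $\beta>0$. Moreover,
\[
\gain(f)\ge\beta\Bigl[\Var(\mu)-\sqrt{\Var(\mu)(\MSE(g)-\bar v)}\Bigr]+O(\beta^2).
\]
\item \emph{(Reward gap.)} $\gap(f)\le\beta\bigl[\bar v+\sqrt{\Var(\mu)(\MSE(g)-\bar v)}\bigr]+O(\beta^2)$.
\item \emph{(Best recovery.)} $\MSE(g)=\bar v+\|f-\mu\|^2\ge\bar v$, and $\Var(R^*)=\Var(\mu)+\bar v$.
\end{enumerate}
\end{theorem}

\xhdr{Preference feedback}
The second theorem bounds regression error by excess ranking loss, so the same conclusions carry over.

\begin{theorem}[Preference Regime]\label{thm:pref}
Assume \ref{a:mom}, \ref{a:mean} and \ref{a:pref}, and put $c_\Delta=(1-1/m)e^{-\Delta}$. For all $g\in\gG$,
\[
\MSE(g)\le B(g):=\bar v+\left(\sqrt{\Var(g_{\PL}\circ\bR-\mu)}
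+\sqrt{\frac{2}{c_\Delta}\bigl(\PL(g)-\PL(g_{\PL})\bigr)}\right)^2 .
\]
In (i)--(iii) below, also assume $R^*\in L^\infty(p_1)$, fix $g$, and let $\beta\downarrow0$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item \emph{(Steering.)} $\KL(q^*\|q_g)\le\frac{\beta^2}{2}B(g)+O(\beta^3)$.
\item \emph{(Reward gain.)} $\gain(g\circ\bR)\ge\beta\bigl[\Var(\mu)-\sqrt{\Var(\mu)(B(g)-\bar v)}\bigr]+O(\beta^2)$.
\item \emph{(Reward gap.)} $\gap(g\circ\bR)\le\beta\bigl[\bar v+\sqrt{\Var(\mu)(B(g)-\bar v)}\bigr]+O(\beta^2)$.
\item \emph{(Minimum bound.)} $B(g)\ge B(g_{\PL})=\MSE(g_{\PL})$.
\end{enumerate}
\end{theorem}

Two further consequences are stated in \S\ref{app:extra}. The complete proofs are in \S\ref{app:proofs}.

\section{Comparison of Proofs}

Table~\ref{tab:compare} lists the analytic steps of the two proofs. The original theorems rest on three supporting results, namely Lemmas~1 and~3 and Proposition~2 of \citet{sargood2026}. Here they rest on one, and the only function ever differentiated is $e^x$. The Hilbert-space steps are unchanged: Pythagoras, Cauchy--Schwarz and the triangle inequality. We also follow the original in extracting $1-1/m$ from the first stage of the ranking.

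\begin{table}[ht]
\centering\small
\caption{\textbf{Analytic steps in the two proofs.}}\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{0.17\linewidth}p{0.46\linewidth}p{0.29\linewidth}@{}}
\toprule
Step & \citet{sargood2026} & This paper\\
\midrule
Steering KL & Three expansions in $\beta$, followed by cancellation & Lemma~\ref{lem:main} with $\nu=p_1$\\[3pt]
Gain and gap & Expansion of the normalized density & The scalar formula behind Lemma~\ref{lem:main}\\[3pt]
PL curvature & Gradient, Hessian, and a lower bound on a softmax-weighted variance & Not needed\\[3pt]
Excess PL loss & Two derivatives under the expectation, first-order optimality, and an integral remainder & A log-ratio identity and Lemma~\ref{lem:main} with $\nu=\nu^i$\\[3pt]
Fourth-order corollary & A separate integration along a path of tilts & Lemma~\ref{lem:main} with $\nu=p_1$\\
\bottomrule
\end{tabular}
\end{table}

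\section{Related work}

\xhdr{Quadratic bounds on KL}
The closest antecedent of our lemma is Lemma~1 of \citet{barron1991}, which compares $\KL(p\|q)$ with second moments of $\log(p/q)$ under $p$. The pointwise Taylor argument and the free additive constant come from there. We bound the Taylor remainder directly against the base law. This matters for Theorem~\ref{thm:pref}, since applying their inequality with $|\log(p/q)|\le2\Delta$ and then changing measure gives $e^{-3\Delta}$ in place of $e^{-\Delta}$. Related one-sided bounds appear in \citet[Lemma~I.4]{hao2026} and \citet[Lemma~4]{pedramfar2026}. \citet[Proposition~2]{karczewski2026} express the KL between two tilts as an integral of tilted variances. That identity also implies Lemma~\ref{lem:main}, at the cost of differentiating a log-normalizer twice. Our contribution is the short derivation of the two theorems, and we claim no priority for the inequality.

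\xhdr{Rankings and proxy rewards}
Hessian bounds are the usual tool for the PL likelihood \citep{hajek2014,goswami2026}. For pairwise comparisons, \citet[Lemma~A.7]{pukdee2026} combine strong convexity with a first-order condition over a convex class. We work instead with the standard splitting of a softmax log-ratio into a linear term and a KL term, which \citet{dymetman2026} uses to develop the theory of exponential families. The covariance identity in Theorem~\ref{thm:value}(ii) is also Theorem~2 of \citet{paes2026}.

\section{Conclusion}

The value and preference guarantees for surrogate mixing follow from one inequality applied to two base laws. This removes the cumulant and curvature calculations and makes the error terms explicit. Those terms grow exponentially with the range of the scaled rewards, so they say little about strong tilts. As in the original, the results concern population losses and ideal tilts, and the preference theorem needs a convex class.

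\subsection*{AI use statement}
The proofs and text of this paper were produced by an AI system. No step relies on numerical computation.

\appendix

\section{Additional theoretical results}\label{app:extra}

The two theorems do not depend on the results in this section.

\begin{corollary}[Every tilt strength]\label{cor:finite}
Let $f=g\circ\bR$, suppose $\osc(R^*),\osc(f)\le M<\infty$, and put $\varepsilon_\beta=\frac12\beta^2M^3e^{\beta M}$. For every $\beta>0$,
\[
\tfrac{\beta^2}{2}e^{-\beta M}\Var(R^*-f)\le\KL(q^*\|q_g)\le\tfrac{\beta^2}{2}e^{\beta M}\Var(R^*-f).
\]
In both theorems, the gain and gap bounds hold for every $\beta>0$ with $O(\beta^2)$ replaced by $-\varepsilon_\beta$ and $2\varepsilon_\beta$, respectively. In Theorem~\ref{thm:pref}, the choice $M=\max\{\Delta,\osc(R^*)\}$ serves the whole class.
\end{corollary}

The error in Lemma~\ref{lem:main} is multiplicative, so the lemma stays accurate when the two scores approach each other as $\beta\downarrow0$. This recovers Corollary~1 of \citet{sargood2026}.

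\begin{corollary}[Fourth-order excess of regression]\label{cor:fourth}
Let $R^*\in L^\infty(p_1)$, $v=\Var(R^*\mid\bR)$ and $h_\beta=\beta^{-1}\log\E[e^{\beta R^*}\mid\bR]$. Then $h_\beta$ minimizes $\KL(q^*\|q_f)$ over scores $f=g\circ\bR$ with $\E[e^{\beta f}]<\infty$. As $\beta\downarrow0$,
\[
\KL(q^*\|q_\mu)-\KL(q^*\|q_{h_\beta})=\tfrac{\beta^4}{8}\Var(v)+O(\beta^5).
\]
\end{corollary}

\section{Proofs}\label{app:proofs}

We use two elementary facts. The first is Taylor's formula: for real $x,y$, there is $\xi$ between them with
\begin{equation}\label{eq:taylor}
e^y-e^x-e^x(y-x)=\tfrac12e^{\xi}(y-x)^2 .
\end{equation}
The equation determines $\xi$ when $x\ne y$, so $\xi$ is measurable in $(x,y)$. The second is that
\begin{equation}\label{eq:range}
\E_\nu[e^u]=1\quad\Longrightarrow\quad |u|\le\osc(u),
\end{equation}
because the hypothesis forces $\operatorname{ess\,inf}u\le0\le\operatorname{ess\,sup}u$.

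\begin{proof}[\textbf{Proof of Lemma~\ref{lem:main}}]
Add constants to $a$ and $b$ so that $\E_\nu[e^a]=\E_\nu[e^b]=1$. Then $\KL(\nu_a\|\nu_b)=\E_\nu[e^a(a-b)]$, and $|a|,|b|\le D$ by \eqref{eq:range}. For a constant $s$, average \eqref{eq:taylor} with $x=a$ and $y=b+s$:
\[
\KL(\nu_a\|\nu_b)+(e^s-1-s)=\tfrac12\E_\nu\bigl[e^{\xi}(a-b-s)^2\bigr].
\]
For the lower bound, take $s=0$. Then $\xi\ge-D$ and $\E_\nu[(a-b)^2]\ge\Var_\nu(a-b)$.

For the upper bound, take $s=\E_\nu[a-b]$ and drop $e^s-1-s\ge0$. Since $\E_\nu[a]\le\E_\nu[e^a-1]=0$, we have $b+s\le b-\E_\nu[b]\le D$, and hence $\xi\le D$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:value}}]
\emph{(iv).} The residual $R^*-\mu$ is orthogonal to every square-integrable function $h$ of $\bR$, so $\|R^*-h\|^2=\bar v+\|h-\mu\|^2$. Take $h=f$, and then $h=\E[R^*]=\E[\mu]$.

\emph{(i).} Let $M$ bound $\osc(R^*)$ and $\osc(f)$. Apply Lemma~\ref{lem:main} with $\nu=p_1$, $a=\beta R^*$, $b=\beta f$ and $D=\beta M$, and use $e^{\pm\beta M}=1+O(\beta)$. Under \ref{a:mean}, $R^*-f$ has mean zero, so its variance is $\MSE(g)$.

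\emph{(ii) and (iii).} Since $\E[\omega_R]=1$, we have $\gain(R)=\E[R^*\omega_R]-\E[R^*]\E[\omega_R]=\Cov(R^*,\omega_R)$. For $R\in\{f,R^*\}$, the function $u=\log\omega_R$ is $\beta R$ plus a constant, and $|u|\le\beta M$ by \eqref{eq:range}. By \eqref{eq:taylor}, $\omega_R=1+u+O(\beta^2)$ uniformly. Therefore
\begin{equation}\label{eq:gain}
\gain(R)=\beta\,\Cov(R^*,R)+O(\beta^2).
\end{equation}
Orthogonality, Cauchy--Schwarz and (iv) give
\[
\Cov(R^*,f)=\Var(\mu)+\Cov(\mu,f-\mu)\ge\Var(\mu)-\sqrt{\Var(\mu)(\MSE(g)-\bar v)},
\]
which proves (ii). Subtracting (ii) from $\gain(R^*)=\beta(\Var(\mu)+\bar v)+O(\beta^2)$ proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pref}}]
For $t\in[0,1]$, let $g_t=(1-t)g_{\PL}+tg\in\gG$. Its score is $f_t=f_0+tw$, where $w=(g-g_{\PL})\circ\bR$. By \ref{a:pref}, $f_t$ is essentially bounded, so all expectations below are finite. Almost surely, $f_t$ has oscillation at most $\Delta$ on the query.

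Put $K_i(t)=\KL(\nu^i_{f_0}\|\nu^i_{f_t})$. The function $\log(\nu^i_{f_0}/\nu^i_{f_t})$ is $-tw$ plus a constant, and its mean under $\nu^i_{f_0}$ is $K_i(t)$. It therefore equals $t(\E_{\nu^i_{f_0}}[w]-w)+K_i(t)$. Evaluate this at $\pi(i)$, sum over $i$, and average. By \eqref{eq:pl} and the minimality of $g_{\PL}$,
\begin{equation}\label{eq:split}
0\le\PL(g_t)-\PL(g_{\PL})=tL+\sum_{i=1}^{m-1}\E_{S,\pi}[K_i(t)],
\end{equation}
where $L$ does not depend on $t$.

The upper bound of Lemma~\ref{lem:main} gives $K_i(t)\le\frac12e^\Delta t^2\|w\|_\infty^2$. Dividing \eqref{eq:split} by $t$ and letting $t\downarrow0$ shows that $L\ge0$. Now set $t=1$, keep only $K_1$, and use the lower bound of Lemma~\ref{lem:main}:
\begin{equation}\label{eq:growth}
\PL(g)-\PL(g_{\PL})\ge\tfrac12e^{-\Delta}\,\E_S[\Var_{\nu^1}(w)]=\tfrac12c_\Delta\Var(w).
\end{equation}
The equality holds because $\nu^1$ is uniform on all $m$ positions, and the empirical variance of $m$ independent draws of $w$ has mean $(1-1/m)\Var(w)$.

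By \ref{a:mean}, both $w$ and $f_0-\mu$ have mean zero. Theorem~\ref{thm:value}(iv), the triangle inequality and \eqref{eq:growth} thus give
\[
\MSE(g)=\bar v+\|f_0-\mu+w\|^2\le\bar v+\bigl(\|f_0-\mu\|+\|w\|\bigr)^2\le B(g).
\]
Also $B(g)\ge B(g_{\PL})=\bar v+\|f_0-\mu\|^2=\MSE(g_{\PL})$, which is (iv). If $R^*$ is essentially bounded, then \ref{a:bdd} holds, and (i)--(iii) follow by inserting $\MSE(g)\le B(g)$ into Theorem~\ref{thm:value}.
\end{proof}

This completes the proof of both theorems. It remains to prove the corollaries of \S\ref{app:extra}.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:finite}}]
The KL bounds are the instance of Lemma~\ref{lem:main} used for Theorem~\ref{thm:value}(i). By \eqref{eq:taylor}, the remainder $\rho=\omega_R-1-u$ lies in $[0,\frac12\beta^2M^2e^{\beta M}]$. The error in \eqref{eq:gain} is $\E[(R^*-\E[R^*])\rho]$, so its absolute value is at most $\varepsilon_\beta$. The gain bound uses \eqref{eq:gain} once, and the gap bound uses it twice.
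\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:fourth}}]
Write $h=h_\beta$. Since $\omega_h=\E[\omega_{R^*}\mid\bR]$, the vector $\bR$ has the same law under $q^*$ and $q_h$. The function $\log(\omega_h/\omega_f)$ depends only on $\bR$, so
\[
\KL(q^*\|q_f)-\KL(q^*\|q_h)=\E_{q^*}[\log(\omega_h/\omega_f)]=\KL(q_h\|q_f)\ge0 .
\]
Both $h$ and $\mu$ lie between the essential bounds of $R^*$. Lemma~\ref{lem:main} therefore gives
\[
\KL(q_h\|q_\mu)=\bigl(1+O(\beta)\bigr)\tfrac{\beta^2}{2}\Var(h-\mu).
\]
Finally, $e^{\beta(h-\mu)}=\E[e^{\beta(R^*-\mu)}\mid\bR]=1+\frac12\beta^2v+O(\beta^3)$ uniformly. Hence $h-\mu=\frac12\beta v+O(\beta^2)$ uniformly, and $\Var(h-\mu)=\frac14\beta^2\Var(v)+O(\beta^3)$.
\end{proof}

\end{document}
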